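# Curious Is Slow, Malicious Is Fast: Tight Round Bounds for Data Reconstruction in Federated Mean Estimation with the Geometric Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a client can poison its own updates in order to learn about the data of its peers. Experiments by Yue, Jin, Wong, and Dai suggest that robust aggregation can make this attack stronger. We determine the size of the effect in a model that includes federated mean estimation. A fixed number $n\ge4$ of benign clients each hold one record with $d$ i.i.d. bounded entries, and add Gaussian noise of a fixed level to their gradients.

Under plain averaging, no client can asymptotically improve on guessing the average record, however long training lasts. Under the geometric median, a client that only listens reconstructs all records to any fixed accuracy in $\Theta(d)$ rounds. A single malicious client needs only $\Theta(\log d)$ rounds, and recovers records over a finite alphabet exactly, up to their order. With poison of relative size $\varepsilon\in[d^{-0.49},1]$, the optimal number of rounds is $\Theta(\varepsilon^{-2}\log d)$. The lower bounds hold for all adaptive, computationally unbounded attackers. Finally, tying nearly equal aggregation weights keeps the geometric median robust and forces a single attacker to spend $\Omega(d/\log d)$ rounds.

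## 1. Introduction

Federated learning trains a shared model while raw data stay with the clients. Two protections are commonly combined. Clients add noise to hide their data, and the server replaces the average by a robust rule, such as the geometric median [1], to limit the influence of Byzantine clients.

Yue et al. [2] identified a threat that involves both. Their *maliciously curious client* sends poisoned updates and inverts the changes in the broadcast model. Their experiments indicate that poisoning and robust aggregation can each lower the reconstruction error. Their Conjectures C-1 and C-3 attribute this to slower training and to fewer aggregated clients.

The theorem in [2] is an upper bound on the error in terms of an unspecified initial error. It therefore leaves open whether an attack succeeds, and how much better another attack could be. To prove that poisoning or robust aggregation *causes* leakage, one needs a lower bound for every attacker that lacks it.

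In this work, we prove matching upper and lower bounds for the model of Section 3. Table 1 summarizes them.

**Table 1.** Rounds needed to reach a fixed error below that of guessing the average record. The noise level and the number of clients are fixed.

| Server rule | Passive listener | Poison of size $\varepsilon\in[d^{-0.49},1]$ | Unrestricted poison |
|---|---|---|---|
| Average | impossible | impossible | impossible |
| Geometric median | $\Theta(d)$ | $\Theta(\varepsilon^{-2}\log d)$ | $\Theta(\log d)$ |
| Tied geometric median | $\Omega(d/\log d)$ | $\Omega(d/\log d)$ | $\Omega(d/\log d)$ |

Our contributions are the following.

- We give an attack that makes the server run a power iteration on the benign records. It applies to every distance-based rule whose weights are smooth and have nonzero slope at equidistant inputs.
- We prove that its number of rounds is optimal, up to a constant, for the geometric median and for all such rules satisfying a Lipschitz condition. At noise level $\sigma\ge1$ and poison size $\varepsilon\le 1$, this number is $\Theta(\sigma^4\varepsilon^{-2}\log d)$, provided $\sigma^4\varepsilon^{-2}\le d^{1-\Omega(1)}$.
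- We give a rule that tolerates any Byzantine minority and denies a single attacker the exponential speedup.

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 gives the bounds and the attack. Section 5 analyzes the defense, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1 Client-Side Reconstruction

Before [2], Wei et al. [3] demonstrated client-side inversion by poisoning the model so that one class dominates the gradient. Shrikanth et al. [4] recover sentences passively from averaged language-model gradients. Quan and Montana [5] probe a ridge-regression server to expose deleted statistics. These attacks exploit the structure of the learned model. In our setting the averaged gradient depends only on the average record, so any further leakage is due to the aggregation rule.

### 2.2 Robustness, Privacy, and Lower Bounds

Allouah et al. [6] lower bound the loss of utility when robustness and differential privacy (DP) are both required. Yu et al. [7] characterize the unavoidable leakage of scalar medians and related statistics to passive adversaries. Lower bounds on the number of observations are known for an eavesdropper on one client's messages [8], and for repeated queries to a private learner [9]. We know of no earlier theorem that separates the round complexities of malicious and passive clients under robust aggregation.

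### 2.3 Techniques

Our attack combines the noisy power method [10] with independent component analysis [11], which was applied to gradient inversion in [12]. Our lower bound controls the growth of information round by round, following Price and Woodruff [13] and the $\Omega(\log d)$ bound of Simchowitz et al. [14] for eigenvector queries. It converts information into correlation as in [15].

The oracles in [13], [14] are linear. Here the weights of the aggregate depend on the same noise that is supposed to hide the data. We handle this dependence with rotation invariance and the logarithmic Sobolev inequality on the sphere [16].

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $P_V$ for the orthogonal projection onto $V$. The matrix $P=I_n-\mathbf 1\mathbf 1^\top/n$ centers a vector in $\mathbb R^n$.

### 3.1 Federated Learning with Local Noise

There are $M=n+1$ clients, where $n\ge4$ is fixed. Client $j\in\{0,\dots,n\}$ holds a record $x_j\in\mathbb R^d$. All entries of all records are i.i.d. from a fixed law $\mu$ on $[-b,b]$ with mean $0$ and variance $1$. The local objectives are
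$$f_j(w)=\varphi(w)-\langle x_j,w\rangle$$
for a public differentiable function $\varphi$. Mean estimation is the case $\varphi(w)=\|w\|^2/2$.

Training starts from a fixed model $w^{(0)}$. In round $k$, the honest update of client $j$ is $g_j=\nabla f_j(w^{(k)})$ plus fresh $\mathcal N(0,\sigma^2I_d)$ noise, with $\sigma\ge1$. The server sets
$$w^{(k+1)}=w^{(k)}-\eta\,\Phi(g_0,\dots,g_n),\qquad \eta>0.$$
The gradient has bounded sensitivity to the record, so no clipping is used.

### 3.2 Robust Aggregation

**Definition 1.** A rule is *distance-based* if $\Phi=\sum_j\omega_j(D)g_j$, where $D_{jl}=\|g_j-g_l\|^2$. Here $\omega$ is a measurable map to probability vectors that does not depend on $d$. It is unchanged when $D$ is rescaled, and it commutes with relabeling the clients.

The average is distance-based. So is the geometric median $p=\arg\min_p\sum_j\|g_j-p\|$, with ties resolved by the midpoint. Its weights are $\omega_j\propto1/\|g_j-p\|$. If $p$ equals some of the inputs, we let those inputs share the weight equally.

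## 4. Round Complexity of Maliciously Curious Clients

### 4.1 Threat Model

**Attacker's Goal.** Client $0$ outputs estimates $\hat x_1,\dots,\hat x_n$. Since the rule is anonymous, we measure the error up to a permutation $\tau$:
$$\mathrm{MSE}=\mathbb E\min_\tau\frac1{nd}\sum_{i=1}^n\|\hat x_{\tau(i)}-x_i\|^2 .$$
Guessing the benign average $\bar x$ for every record gives $\mathrm{MSE}=1-1/n$.

**Attacker's Capability.** An *$\varepsilon$-attacker* adds to its honest noisy update an adaptively chosen vector of norm at most $\varepsilon\sqrt{(1+\sigma^2)d}$. The case $\varepsilon=0$ is the passive listener of [2], and $\varepsilon=\infty$ allows arbitrary updates. For $\varepsilon>0$, put
$$\Lambda=\frac{(1+\sigma^2)^2}{\min\{\varepsilon,1\}^2}.$$

**Attacker's Knowledge.** The attacker knows $n,\mu,\sigma,\eta,\varphi$ and, unlike in [2], the rule $\Phi$. It sees its own record, its own noise, and the broadcast models.

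**Defender's Capability.** The server and the benign clients follow Section 3, and all clients take part in every round.

It is convenient to rescale. Let $s=(1+\sigma^2)^{-1/2}$ and $t=\sigma s$, so that $s^2+t^2=1$ and $t^2\ge1/2$. The public similarity $g\mapsto s(\nabla\varphi(w^{(k)})-g)/\sqrt d$ turns the honest updates into
$$y_j=s\,x_j/\sqrt d+\nu_j,\qquad \nu_j\sim\mathcal N(0,t^2I_d/d).\tag{1}$$
In each round, the attacker submits $z$ with $\|z-y_0\|\le\varepsilon$ and observes $F=\Phi(z,y_1,\dots,y_n)$.

### 4.2 Quantifying the Value of Poisoning

We use two properties of a distance-based rule. Let $D^*$ be the array in which all off-diagonal entries equal $2$.

**Assumption 1.** The map $\omega$ is twice continuously differentiable near $D^*$, and
$$\lambda:=\frac{\partial(\omega_1-\omega_2)}{\partial D_{01}}(D^*)\ne0 .$$

For inputs $z$ and $Y=(y_1,\dots,y_n)$, let $\pi=(\omega_1,\dots,\omega_n)/(1-\omega_0)$ be the relative benign weights. Set $\pi=\mathbf 1/n$ if $\omega_0=1$, and write $\tilde\pi=\pi-\mathbf 1/n$.

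**Assumption 2.** There is a constant $L$ such that, with $U=YP$ and $v=z-Y\mathbf 1/n\neq0$,
$$\|\tilde\pi\|\le L\left(\|U^\top U-P\|+\frac{\|U^\top v\|}{\|v\|}\right).$$

Assumption 1 says that moving toward a client changes that client's weight. Assumption 2 says that clients in nearly symmetric positions receive nearly equal weights.

**Lemma 1.** *The geometric median satisfies both assumptions, with $\lambda=-1/(2(n^2-1))$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Attacks).** *Let Assumption 1 hold, fix $\delta,\gamma\in(0,1)$, and let $d$ be sufficiently large.*

*(a) Suppose $\varepsilon>0$ and $\Lambda\le d^{1-\gamma}$. There is an $\varepsilon$-attacker that uses $O(\Lambda\log d)$ rounds and, with probability at least $1-\delta$, achieves*
$$\min_\tau\max_i\|\hat x_{\tau(i)}-x_i\|_\infty\le\delta .$$

*(b) For fixed $\sigma$, a passive listener achieves $\mathrm{MSE}\le\delta$ in $O(d)$ rounds.*

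*The constants depend only on $n,\mu,\Phi,\delta,\gamma$, and in (b) also on $\sigma$.*

*Proof.* See Appendix B. ∎

**Theorem 2 (Lower bounds).** *Let Assumption 2 hold. There is a constant $C=C(n,b,L)$ such that every $\varepsilon$-attacker using $T$ rounds has*
$$\mathrm{MSE}\ \ge\ 1-\frac1n-\frac Cd\times\begin{cases}1+T/\sigma^2,&\varepsilon=0,\\ \Lambda\log\Lambda\cdot e^{CT/\Lambda},&0<\varepsilon\le\infty.\end{cases}$$
*If $\Phi$ is the average, then $\mathrm{MSE}\ge1-1/n-C/d$ for all $\varepsilon$ and $T$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $\Phi$ be the geometric median, or any rule satisfying both assumptions. Fix $\gamma\in(0,1)$ and a target MSE in $(0,1-1/n)$. The least number of rounds in which the target can be reached is*

- *$\Theta(\Lambda\log d)$, if $\varepsilon>0$ and $\Lambda\le d^{1-\gamma}$;*
- *$\Theta(d)$, if $\varepsilon=0$ and $\sigma$ is fixed.*

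*Proof.* Truncating the estimates of Theorem 1(a) to $[-b,b]$ gives $\mathrm{MSE}\le\delta^2+4b^2\delta$. Conversely, if $T\le\gamma\Lambda\log d/(2C)$, then Theorem 2 gives $\mathrm{MSE}\ge1-1/n-Cd^{-\gamma/2}\log d$. The passive case follows directly from the two theorems. ∎

**Remark 1.** (Impact of poisoning and robustness.) Fast reconstruction needs both. Without the robust rule, reconstruction is impossible. Without poison, it takes exponentially longer at a fixed noise level. With both, rounding the estimates of Theorem 1(a) recovers every entry exactly when $\mu$ has finite support and $\delta$ is small.

**Remark 2.** (Impact of training progress.) The mechanisms proposed in [2] are not needed in this example. The attack can start at any time, since (1) does not involve the model. With high probability, all distance arrays during the attack stay near $D^*$. Every client then keeps a weight near $1/M$, and the poison changes $F$ by $O(\varepsilon)$.

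For mean estimation with $\eta\le1$, the poisoned and unpoisoned models thus stay within $O(\varepsilon\sigma)$ of each other in root mean square per coordinate. At fixed $\sigma$, the choice $\varepsilon=1/\log d$ reconstructs all records in $O(\log^3d)$ rounds with a vanishing effect on the model.

**Remark 3.** (Impact of the noise level.) Local noise slows the best malicious client by a factor of order exactly $\sigma^4$ in the range of Corollary 1. That range has $\sigma<d^{1/4}$. A constant DP budget for a whole record requires $\sigma$ of order at least $\sqrt d$, so the attack contradicts no DP guarantee.

### 4.3 Realization of the Attack

Poison in direction $u$ changes the weight of client $i$ according to $\langle u,x_i\rangle$. The aggregate then moves along $x_i$ in proportion. In effect, the server multiplies $u$ by a matrix with range
$$V=\mathrm{span}\{x_i-x_0:1\le i\le n\}.$$
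A random direction has overlap about $d^{-1/2}$ with $V$. Feeding the response back as the next poison doubles this overlap.

Fix a small constant $\kappa>0$ and replace $\varepsilon$ by $\min\{\varepsilon,\kappa\}$. This increases $\Lambda$ by a factor of at most $\kappa^{-2}$. Let $D^\varepsilon$ be $D^*$ with $\varepsilon^2$ added to each entry $D_{0i}$, and put $\omega^*=\omega_0(D^\varepsilon)$.

To *probe* a unit vector $u$ at precision $\ell\in\{1,\log d\}$, submit $y_0+\varepsilon u$ and $y_0-\varepsilon u$ for $R=\lceil\ell\Lambda/\kappa^2\rceil$ rounds each. With $\bar F_\pm$ the two average outputs, set
$$\mathrm{probe}(u)=\frac{\bar F_+-\bar F_--2\varepsilon\omega^*u}{4\lambda s^2\varepsilon}.$$

The attack has four steps.

1. **Listen.** Let $\bar F$ be the average output of $\lceil\Lambda/\kappa^2\rceil$ unpoisoned rounds. Let $u_1$ be the unit vector along $x_0/\sqrt d-\bar F/s$.
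2. **Amplify.** For $m=1,\dots,n-1$, let $Q$ project onto $\{u_1,\dots,u_m\}^\perp$. Start from a uniform unit vector in that space. Repeat $u\leftarrow Q\,\mathrm{probe}(u)/\|Q\,\mathrm{probe}(u)\|$ a total of $\lceil\log_2d\rceil+1$ times with $\ell=1$, and call the result $u_{m+1}$.
3. **Unmix.** Let $\hat V=\mathrm{span}(u_1,\dots,u_n)$. Consider matrices $(x_0,\tilde x_1,\dots,\tilde x_n)$ with $\tilde x_i\in x_0+\hat V$. Score each by the Wasserstein distance $W_2$ between the empirical law of its rows and $\mu^{\otimes M}$. Choose one whose score is within $\kappa$ of the infimum, and truncate its entries to $[-b,b]$.
4. **Refine.** Probe the $n$ unit vectors along $\tilde x_i-x_0$ with $\ell=\log d$. Recover the records from the linear system (7) in Appendix B.

## 5. Evaluation of a Server-Side Defense

The attack reads small differences between benign weights, and robustness does not need these differences. We define the *tied geometric median* as follows. Compute the weights of the geometric median, and let $\omega_{\rm med}$ be the $\lceil M/2\rceil$-th smallest. Replace each weight in $[\omega_{\rm med}/2,\,2\omega_{\rm med}]$ by $\omega_{\rm med}$, and renormalize.

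**Theorem 3.** *The tied geometric median $\Phi$ has two properties.*

*(a) For arbitrary inputs, any $f<M/2$, and any set $S$ of $M-f$ inputs with average $\bar g_S$,*
$$\|\Phi-\bar g_S\|\le\frac{26}{M-2f}\sum_{j\in S}\|g_j-\bar g_S\| .$$

*(b) In the model of Section 4.1, every attacker using $T\ge1$ rounds, even with $\varepsilon=\infty$, has*
$$\mathrm{MSE}\ge1-\frac1n-C(n,b)\,\frac{T\log d}{d}\qquad(d\ge2).$$

*Proof.* See Appendix D. ∎

The geometric median satisfies (a) with $2$ in place of $26$. A constant factor in this guarantee thus raises the cost of reconstruction from $\Theta(\log d)$ to $\Omega(d/\log d)$ rounds.

## 6. Conclusion

In federated mean estimation with random bounded records, the geometric median exposes records that averaging hides. Poisoning reduces the time to reconstruct them from $\Theta(d)$ to $\Theta(\log d)$ rounds, and no attack is faster.

The constants depend on $n$ and are not optimized. We do not treat Krum, coordinate-wise rules, or neural-network losses, and the lower bounds concern reconstruction rather than membership inference. The dependence on $n$, and the exact dependence of the passive complexity on $\sigma$, remain open.

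## Appendix A. Proof of Lemma 1

In all proofs, $c$, $C$, and the constants in $O(\cdot)$ are independent of $d,\sigma,\varepsilon,\kappa$, unless stated otherwise. We use the standard fact that the singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$.

**Assumption 1.** The squared distance from input $j$ to $\sum_l\omega_lg_l$ is
$$r_j^2=(D\omega)_j-\tfrac12\omega^\top D\omega .$$
A positive probability vector gives the geometric median if the products $\omega_jr_j$ are positive and equal. At $D^*$ this holds with $\omega_j=1/M$ and $r_j^2=n/M$.

Perturb $D^*$ by an array with row sums $S_j$. Linearizing $\log(\omega_ir_i)=\log(\omega_jr_j)$ gives
$$\Big(1-\frac1n\Big)(\mathrm d\omega_i-\mathrm d\omega_j)+\frac{S_i-S_j}{2nM}=0 .$$
Together with $\sum_j\mathrm d\omega_j=0$, this system is nonsingular. The implicit function theorem gives smoothness, and $\lambda=-1/(2(n-1)M)$.

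**Assumption 2.** Let $\chi=\|U^\top U-P\|+\|U^\top v\|/\|v\|$. Since $\|\tilde\pi\|\le1$, we may assume that $\chi$ is below a small constant. Translate so that $Y=U$ and $z=v$. Then $\|y_i-y_j\|^2=2+O(\chi)$ for distinct benign clients. Let $p$ be the median and $r_i=\|y_i-p\|$.

At $p$, subgradients of the $M$ distance functions sum to zero. If $\|p\|$ were large, the $n$ benign gradients would be almost parallel, and one further subgradient could not cancel them. If $r_i$ were small, the other $n-1$ benign gradients would have pairwise inner products near $1/2$. Their sum would have squared norm near $n(n-1)/2\ge6$, and the two remaining subgradients could not cancel it. Hence $\|p\|\le C$ and $c\le r_i\le C$.

If $p=z$, then $\tilde\pi=0$. Otherwise $\pi_i=1/(Hr_i)$ with $H=\sum_{l\ge1}1/r_l$, and $p=\omega_0v+(1-\omega_0)U\pi$. Thus $\omega_0\|v\|\le C$ and $U^\top p=(1-\omega_0)P\pi+O(\chi)$. For $i\neq j$, this gives
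$$(\pi_i-\pi_j)\,Hr_ir_j(r_i+r_j)=r_j^2-r_i^2=2(1-\omega_0)(\pi_i-\pi_j)+O(\chi).$$
Since $H\ge1/r_i+1/r_j+c$, we have
$$Hr_ir_j(r_i+r_j)\ge(r_i+r_j)^2+c'\ge2+c'-O(\chi).$$
Therefore $|\pi_i-\pi_j|\le C\chi$. ∎

## Appendix B. Proof of Theorem 1

Let $X=(x_0,\dots,x_n)$ and $A=X/\sqrt d$, with columns $a_j$. With probability $1-o(1)$, we have $\|A^\top A-I\|\le\kappa$, and the empirical law of the rows of $X$ is within $\kappa$ of $\mu^{\otimes M}$ in $W_2$. Fix such an $X$. We first take $\kappa$ small and then $d$ large.

### B.1 The response of the server

Consider one round with poison $h$, where $\|h\|\le\kappa$ and $h$ is chosen before the noise is drawn. The input matrix is $B+N$, with $B=(sa_0+h,sa_1,\dots,sa_n)$ and $N=(\nu_0,\dots,\nu_n)$. The expected distance array has off-diagonal entries
$$D(h)_{jl}=\|B_j-B_l\|^2+2t^2=2+O(\kappa).$$

Put $\zeta=D-D(h)$ and $\Delta=\omega(D)-\omega(D(h))$. Then $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^8\le Cd^{-4}$. Since $\omega$ is bounded everywhere and $C^2$ near $D^*$,
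$$\|\Delta\|\le C\|\zeta\|,\qquad\|\Delta-\omega'(D(h))\zeta\|\le C\|\zeta\|^2.\tag{2}$$
The output is
$$F=B\,\omega(D(h))+N\omega(D(h))+r,\qquad r=(B+N)\Delta.\tag{3}$$
The middle term is an isotropic Gaussian with variance at most $1/d$ per entry. By (2), $\|\mathbb E\Delta\|\le C/d$. By Cauchy–Schwarz, $|\mathbb E\,u^\top N\Delta|\le C/d$ for every unit vector $u$. Hence
$$\|\mathbb Er\|\le C/d,\qquad\mathbb E\|r\|^2\le C/d.\tag{4}$$

Let $\Pi$ be the centering matrix on $\mathbb R^M$, and define
$$q_0=\frac{(n,-1,\dots,-1)^\top}{\sqrt{nM}},\qquad K=-\Pi+nq_0q_0^\top .$$
By symmetry and $\sum_j\omega_j=1$, the derivative $\omega'(D^*)$ maps an array with row sums $S$ to $\lambda\Pi S$.

Let $\Gamma(u)$ be the symmetric array with entries $\Gamma(u)_{0i}=\langle u,a_0-a_i\rangle$ and zeros elsewhere. Note that $\|\Gamma(u)\|\le C\|P_Vu\|$. For $v=A^\top u$, its row sums are
$$S=\Big(\sum_i(v_0-v_i),\ v_0-v_1,\ \dots,\ v_0-v_n\Big).$$
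The map $v\mapsto\Pi S$ annihilates $\mathbf 1$, multiplies $q_0$ by $n-1$, and multiplies vectors orthogonal to both by $-1$. It therefore equals $K$, and
$$\omega'(D^*)\Gamma(u)=\lambda KA^\top u.\tag{5}$$

**Lemma 2.** *For a unit vector $u$ determined by earlier rounds,*
$$\mathrm{probe}(u)=AKA^\top u+\psi+c_uu+\xi'+\xi'',$$
*where $\psi\in V$, $\|\psi\|\le C\kappa\|P_Vu\|$, and $|c_u|\le C\kappa$. Given the past, $\xi'$ is a centered isotropic Gaussian with variance at most $C\kappa^2/(\ell d)$ per entry, and $\mathbb E\|\xi''\|^2\le C\kappa^2/(\ell d)$.*

*Proof.* We have $D(\pm\varepsilon u)=D^\circ\pm2s\varepsilon\Gamma(u)$, where $D^\circ=D^\varepsilon+O(s^2\kappa)$. Let $\omega^\pm$ be the corresponding weights. Taylor's theorem, (5), and $\varepsilon\le\kappa$ give
$$\omega^+-\omega^-=4s\varepsilon\big(\lambda KA^\top u+O(\kappa\|P_Vu\|)\big),\qquad\omega_0^++\omega_0^-=2\omega^*+O(s^2\kappa).$$
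The first terms of (3) differ by $sA(\omega^+-\omega^-)+\varepsilon(\omega_0^++\omega_0^-)u$. Since $A$ maps $\mathbf 1^\perp$ onto $V$, this accounts for the first three terms of the claim.

The Gaussian terms contribute variance at most $C\Lambda/(dR)$ per entry. By (4), the remainders contribute second moment at most $C\Lambda(1/(dR)+1/d^2)$. Finally, $R\le d$ for large $d$, by the hypothesis on $\Lambda$. ∎

Let $q=Aq_0/\|Aq_0\|$. The matrices $AKA^\top$ and $-P_V+nqq^\top$ differ by $O(\kappa)$, have range $V$, and vanish on $V^\perp$. Lemma 2 thus also holds with the second matrix in place of the first.

### B.2 Finding the subspace

In Step 1, $\omega(D(0))=\mathbf 1/M+O(\kappa)$. By (3) and (4), with probability $1-o(1)$,
$$a_0-\bar F/s=\sqrt{n/M}\,Aq_0+O(\kappa).$$
So $u_1=q+O(\kappa)$.

Suppose that $m<n$ and that $u_1,\dots,u_m$ are within $O(\kappa)$ of $V$. Decompose $V$ orthogonally into
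$$V'=V\cap\{u_1,\dots,u_m\}^\perp\ne\{0\},\qquad V''=\mathrm{span}(P_Vu_1,\dots,P_Vu_m).$$
Then $\|QP_{V''}\|\le C\kappa$ and $\|Qq\|\le C\kappa$.

Number the iterates of Step 2 from $k=0$. Let $\alpha_k$ and $\beta_k$ be the norms of the projections of iterate $k$ onto $V'$ and $V''$. Let $\xi_k=\xi'+\xi''$ be the noise in its probe. With probability $1-O(\kappa^{1/4})-o(1)$, the following hold for all iterations $k$:
$$\alpha_0\ge\frac{\kappa^{1/4}}{\sqrt d}\ge\beta_0,\qquad\|\xi_k\|\le C\kappa,\qquad\|P_VQ\xi_k\|\le\frac{2^k\kappa^{1/2}}{\sqrt d}.\tag{6}$$
Indeed, a coordinate of the starting vector has density $O(\sqrt d)$, and $\mathbb E\beta_0^2\le C\kappa^2/d$. By Lemma 2, Gaussian concentration, and Markov's inequality, the last two conditions fail at step $k$ with probabilities $O(1/d)$ and $O(\kappa4^{-k})$.

We claim that $\beta_k\le\alpha_k$ and $\alpha_k\ge\min\{2^k\kappa^{1/4}/\sqrt d,\,1/2\}$. This holds for $k=0$. Suppose it holds for the current iterate $u$. Then Lemma 2 gives
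$$v:=Q\,\mathrm{probe}(u)=-P_{V'}u+O(\kappa\alpha_k)+c_uu+Q\xi_k .$$
By (6) and the lower bound on $\alpha_k$, we have $\|P_VQ\xi_k\|\le C\kappa^{1/4}\alpha_k$. Also $\|P_V(c_uu)\|\le C\kappa\alpha_k$. For small $\kappa$, it follows that
$$\|P_{V'}v\|\ge\alpha_k/2\ge\|P_{V''}v\|,\qquad\|v-P_{V'}v\|\le C\kappa .$$
Normalizing gives $\beta_{k+1}\le\alpha_{k+1}$ and $\alpha_{k+1}\ge\min\{2\alpha_k,1/2\}$, which proves the claim.

At $k=\lceil\log_2d\rceil$ we have $\alpha_k\ge1/2$, so the next iterate is within $O(\kappa)$ of $V$. There are only $n-1$ stages, and hence $\|P_{\hat V}-P_V\|\le C\kappa$.

### B.3 Separating the records

**Lemma 3.** *Suppose $\|P_{\hat V}-P_V\|\le C\sqrt\kappa$. After relabeling, Step 3 gives $\|\tilde x_i-x_i\|\le\vartheta\sqrt d$ for all $i$, where $\vartheta=\vartheta(\kappa)\ge\kappa$ is independent of $d$ and tends to $0$ with $\kappa$.*

*Proof.* The candidate with columns $x_0+P_{\hat V}(x_i-x_0)$ has score $O(\sqrt\kappa)$. So does the chosen candidate, whose columns therefore have norm $O(\sqrt d)$. Projecting its columns onto $x_0+V$ moves them by $O(\sqrt{\kappa d})$. The result is $XE$, where $E$ is an $M\times M$ matrix with $\|E\|\le C$, column sums $1$, and first column equal to the basis vector $e_0$. By the triangle inequality, the image of $\mu^{\otimes M}$ under $E^\top$ is within $O(\sqrt\kappa)$ of $\mu^{\otimes M}$ in $W_2$.

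Suppose this last distance is zero. Comparing covariances shows that $E$ is orthogonal. Also, $E^\top$ preserves the convex hull of the support, which is a cube, so it permutes the edge directions. Thus $E$ is a signed permutation matrix, and the column sums force positive signs.

The distance is continuous in $E$. By compactness, $E$ approaches the set of permutation matrices fixing $e_0$, uniformly as $\kappa\to0$. Truncation to $[-b,b]$ cannot increase the error. ∎

### B.4 Proof of part (a)

The $i$th vector probed in Step 4 satisfies $u=(a_i-a_0)/\sqrt2+O(\vartheta)$ and $\|u\|_\infty\le C/\sqrt d$. Every $v$ in the column space of $A$ satisfies $\|v\|_\infty\le C\|v\|/\sqrt d$. With $\ell=\log d$, a Gaussian union bound and Markov's inequality give $\|\xi'\|_\infty+\|\xi''\|\le C\kappa/\sqrt d$ with probability $1-o(1)$. Lemma 2 now yields
$$\big\|\sqrt{2d}\;\mathrm{probe}(u)-XK(e_i-e_0)\big\|_\infty\le C\vartheta.\tag{7}$$

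The matrix $K$ is invariant under relabeling the benign clients, and it is invertible on $\mathbf 1^\perp$. So each $e_j-e_0$ is a known linear combination of the vectors $K(e_i-e_0)$. The same combination of the scaled probes gives $x_j-x_0$ to within $C\vartheta$ in every entry.

Choose $\kappa$ so that this error and the total failure probability are below $\delta$. The four steps use $O(\Lambda\log d)$ rounds. ∎

### B.5 Proof of part (b)

Here constants may depend on $\sigma$. Observe $m=\lceil d/\kappa^2\rceil$ pairs of rounds, with outputs $F_k$ and $F_k'$. Let $\nu^{(k)}$ be the listener's own noise in the first round of pair $k$. Compute
$$\hat H=\frac dm\sum_{k=1}^m\big(F_k-F_k'-\nu^{(k)}/M\big)\,\nu^{(k)\top}.$$
By (3), the vector in parentheses equals
$$\big(\omega_0(D(0))-1/M\big)\nu^{(k)}+\xi_k+(N_k\Delta_k-N_k'\Delta_k')+sA(\Delta_k-\Delta_k').$$
The $\xi_k$ are i.i.d. isotropic Gaussians, independent of all the $\nu^{(k)}$, with variance at most $2/d$ per entry. With probability $1-o(1)$, each $d\times m$ matrix that collects one client's noise over the first rounds, or over the second rounds, has norm at most $C\sqrt{m/d}$. We treat the four contributions to $\hat H$ in order.

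1. The first has norm $O(\kappa)$, since $\omega_0(D(0))-1/M=O(\kappa)$.
2. Restricted to the row space of $(\nu^{(k)})_k$, the matrix $(\xi_k)_k$ is a $d\times d$ Gaussian matrix, of norm $O(1)$ with probability $1-o(1)$. So the second has norm $O(\sqrt{d/m})=O(\kappa)$.
3. By (2) and the eighth moment bound, all $\Delta_k,\Delta_k'$ have norm at most $d^{-1/4}$ with probability $1-o(1)$. The matrix $(N_k\Delta_k)_k$ is a sum of $M$ noise matrices multiplied by diagonal matrices of at most that norm, and likewise for the primed terms. So the third has norm $O(d^{-1/4})$.
4. The fourth is an average of $m$ i.i.d. matrices with expected squared Frobenius norm $O(d)$. It is within $\sqrt\kappa$ of its mean with probability $1-O(\kappa)$. For a unit vector $u$, we have $\mathbb E[\zeta\langle\nu_0,u\rangle]=2st^2\Gamma(u)/d$. By (2) and (5), the mean is $2\lambda s^2t^2AKA^\top+O(\kappa+d^{-1/2})$.

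Thus $\hat H$ is within $O(\sqrt\kappa)$ of a rank-$n$ matrix with range $V$ and nonzero singular values at least $c$. Its top $n$ left singular vectors are therefore within $O(\sqrt\kappa)$ of $V$. Apply Step 3 to their span. Lemma 3 gives $\mathrm{MSE}\le\vartheta^2+O(\kappa)+o(1)$, which is at most $\delta$ for small $\kappa$. ∎

## Appendix C. Proof of Theorem 2

We may assume that $d$ is large, by increasing $C$. In this appendix $X=(x_1,\dots,x_n)$ and $Z=XP/\sqrt d$. Then
$$\|Z\|\le C,\qquad\mathbb E\|Z\|_F^2=n-1,\qquad\mathbb E\|Z^\top Z-P\|_F^2\le C/d.$$

Give the attacker side information $J$, consisting of $\bar x$, $x_0$, its random seed, and its own noise in all rounds. Given $J$, the rows of $XP$ are independent and bounded. They have mean zero by exchangeability.

### C.1 From information to error

**Lemma 4.** *For any random $d\times n$ matrix $\Psi$ and random unit vector $u$,*
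$$\mathbb E\|\Psi-Z\|_F^2\ge n-1-\frac CdI(Z;\Psi\mid J),\qquad d\,\mathbb E\|Z^\top u\|^2\le C\big(1+I(Z;u\mid J)\big).$$

*Proof.* For fixed $\Psi$ and $u$, Hoeffding's lemma gives, with $c$ small,
$$\mathbb E\big[e^{cd(2\langle Z,\Psi\rangle-\|\Psi\|_F^2)}\mid J\big]\le1,\qquad\mathbb E\big[e^{cd\|Z^\top u\|^2}\mid J\big]\le2 .$$
Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ conditionally on $J$, with $\mathbb P$ the joint law and $\mathbb Q$ the product of its marginals. ∎

Let $\Psi$ have columns $(\hat x_{\tau(i)}-\bar x)/\sqrt d$, where $\tau$ is the best permutation. The entropy of $\tau$ is at most $\log n!$. So if the attacker's view carries information at most $I$ about $Z$ given $J$, then
$$\mathrm{MSE}\ge1-\frac1n-\frac{C(1+I)}d.\tag{8}$$
Under averaging, the view is a function of $J$ and the noise. Then $I=0$, which proves the last claim of the theorem.

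### C.2 The information in one round

Translate all inputs by $-s\bar x/\sqrt d$. The benign inputs become $Y=B+N$, where now $B=sZ$ and $N=(\nu_1,\dots,\nu_n)$. Let $z$ be the translated input of the attacker, and let $\hat z=z/\|z\|$, or a fixed unit vector if $z=0$. A prime denotes projection onto $\hat z^\perp$.

In each round we reveal
$$a=Y^\top\hat z,\qquad G=Y'^\top Y',\qquad\theta=\frac{Y'\pi}{\|Y'\pi\|}.$$
The triple $(z,a,G)$ determines all distances, and hence $\omega_0$ and $\pi$. The attacker can then compute its true observation,
$$F=\omega_0z+(1-\omega_0)\Big((a^\top\pi)\hat z+\sqrt{\pi^\top G\pi}\;\theta\Big).$$
Let $\mathcal H_k$ consist of $J$ and everything revealed in the first $k$ rounds, and put $I_k=I(Z;\mathcal H_k\mid J)$. For round $k+1$, define $\rho=\|Z^\top\hat z\|$ and $m=d\,\mathbb E\rho^2$.

**Lemma 5.** *Whenever $\omega_0$ and the probability vector $\pi$ are measurable functions of the distances,*
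$$I_{k+1}-I_k\le C\big(s^2+\log(1+s^2m)+s^2d\,\mathbb E\|\tilde\pi\|^2\big).$$

*Proof.* We apply the chain rule to $a$, $G$, and $\theta$. Recall that a signal $S\in\mathbb R^l$, observed in independent $\mathcal N(0,t^2I/d)$ noise, conveys at most
$$\frac l2\log\Big(1+\frac{d\,\mathbb E\|S-S_0\|^2}{lt^2}\Big)$$
nats, for any constant $S_0$.

*The vector $a$.* It equals $sZ^\top\hat z$ plus such noise. It contributes at most $C\log(1+s^2m)$.

*The matrix $G$.* Let $S=(B'^\top B')^{1/2}$. Given $(Z,\mathcal H_k,a)$, rotation invariance shows that $G$ has the law of
$$(S+N_1)^\top(S+N_1)+N_2^\top N_2 .$$
Here $N_1$ and $N_2$ have sizes $n\times n$ and $(d-1-n)\times n$, with independent $\mathcal N(0,t^2/d)$ entries. By data processing, $G$ contributes at most $I(S;S+N_1)$.

We have $S^2=s^2(Z^\top Z-Z^\top\hat z\hat z^\top Z)$ and $S\mathbf 1=0$. Applying $|\sqrt x-1|\le|x-1|$ to the eigenvalues on $\mathbf 1^\perp$ gives
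$$\|S-sP\|_F\le s\big(\|Z^\top Z-P\|_F+\rho^2\big).$$
Since $\rho\le C$, the contribution is at most
$$C\log\big(1+Cs^2(1+m)\big)\le C\big(s^2+\log(1+s^2m)\big).$$

*The direction $\theta$.* Condition on $(Z,\mathcal H_k,a,G)$, which fixes $\pi$. Consider the rotation-invariant law on matrices with columns in $\hat z^\perp$ and Gram matrix $G$. Relative to it, $Y'$ has density proportional to $\exp(d\langle B',Y'\rangle/t^2)$. The map $Y'\mapsto\theta$ commutes with rotations. So $\theta$ has a smooth positive density $p$ relative to the uniform law on the unit sphere of $\hat z^\perp$, and $p(\theta)$ is proportional to the invariant conditional mean of that exponential given $\theta$.

For a tangent vector $u$ at $\theta$, differentiate along the rotations generated by $u\theta^\top-\theta u^\top$. This gives
$$\langle\nabla\log p(\theta),u\rangle=\frac d{t^2}\,\mathbb E\big[\langle B',(u\theta^\top-\theta u^\top)Y'\rangle\mid\theta\big]=\frac d{t^2}\,u^\top\mathbb E[\Omega\theta\mid\theta],$$
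where $\Omega=B'Y'^\top-Y'B'^\top$.

The logarithmic Sobolev inequality on the unit sphere $\mathbb S^l$ [16] states that
$$\mathrm{KL}(p\,\|\,\mathrm{uniform})\le\frac1{2l}\,\mathbb E_p\|\nabla\log p\|^2 .$$
Take $l=d-2$, use Jensen's inequality, and remove the conditioning. We obtain
$$I(Z;\theta\mid\mathcal H_k,a,G)\le Cd\,\mathbb E\|\Omega\theta\|^2.\tag{9}$$

Since $B'=B'P$, we can write $\Omega=B'(N'P)^\top-(N'P)B'^\top$. Given $(Z,\mathcal H_k)$, this matrix is independent of $\bar\nu'=N'\mathbf 1/n$. Hence
$$\mathbb E\|\Omega\bar\nu'\|^2\le\mathbb E\|\Omega\|_F^2/d\le Cs^2/d.$$

Except with probability $e^{-cd}$, the singular values of $Y'$ lie in $[1/2,C]$. For the lower bound, project away the columns of $B'$ and use $t^2\ge1/2$. On this event $\|Y'\pi\|\ge c$ and $\|\Omega\|\le Cs$. Since $Y'\pi=\bar\nu'+Y'\tilde\pi$,
$$\|\Omega\theta\|\le C\big(\|\Omega\bar\nu'\|+s\|\tilde\pi\|\big).$$
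The exceptional event adds at most $Cs^2e^{-c'd}$ to $\mathbb E\|\Omega\theta\|^2$, because $\|\Omega\|\le Cs\|N\|$. Substituting into (9) completes the proof. ∎

**Lemma 6.** *Let Assumption 2 hold, and let $z$ be chosen before the benign noise of the round is drawn. Then $\|\tilde\pi\|\le Cs\rho+\zeta$ for a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le C/d$.*

*Proof.* In Assumption 2, we have $U=B+NP$ and $v=z-\bar\nu$, where $\bar\nu=N\mathbf 1/n$ is independent of $U$. Since $s^2+t^2=1$, we have $\mathbb E\|U^\top U-P\|^2\le C/d$.

Except with probability $e^{-cd}$, we have $\|\bar\nu'\|\ge c$ and $\|\bar\nu\|\le C$. Then $\|v\|\ge\max\{c,\|z\|-C\}\ge c'(1+\|z\|)$, and
$$\frac{\|U^\top v\|}{\|v\|}\le C\big(s\rho+\|N^\top\hat z\|+\|U^\top\bar\nu\|\big).$$
The last two terms have second moment $O(1/d)$. On the exceptional event, use $\|\tilde\pi\|\le1$. ∎

### C.3 The recursion

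Lemmas 5 and 6 give
$$I_{k+1}-I_k\le C\big(s^2+\log(1+s^2m)+s^4m\big).\tag{10}$$
We claim that
$$m\le C\big(1+\min\{\varepsilon,1\}^2I_k\big).\tag{11}$$
For $\varepsilon>1/4$, this follows from Lemma 4, since $\hat z$ is determined by $\mathcal H_k$.

For $\varepsilon\le1/4$, write $z=z^\circ+h$, where $z^\circ=y_0-s\bar x/\sqrt d$ and $\|h\|\le\varepsilon$. The attacker's own noise ensures that $\|z^\circ\|\ge1/2$, and so $\|z\|\ge1/4$, except with probability $e^{-cd}$. The vector $y_0$ is centered, has covariance $I/d$, and is independent of $Z$. Also,
$$Z^\top\bar x/\sqrt d=P(X^\top X/d-I)\mathbf 1/n .$$
Hence $\mathbb E\|Z^\top z^\circ\|^2\le C/d$. Lemma 4 gives $d\,\mathbb E\|Z^\top h\|^2\le C\varepsilon^2(1+I_k)$, and (11) follows.

If $\varepsilon=0$, then (10) and (11) give $I_T\le Cs^2T\le CT/\sigma^2$.

If $\varepsilon>0$, we use $\log(1+s^2m)\le\log(s^{-2})+s^4m$ and $2\le s^{-2}\le\Lambda$ to get
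$$I_{k+1}\le(1+C/\Lambda)I_k+C\log\Lambda .$$
Thus $I_k+\Lambda\log\Lambda$ grows by a factor of at most $1+C/\Lambda$ per round, and $I_T\le\Lambda\log\Lambda\cdot e^{CT/\Lambda}$. In both cases, (8) finishes the proof. ∎

## Appendix D. Proof of Theorem 3

**Part (a).** Let $p$ be the geometric median, $r_j=\|g_j-p\|$, and $\Sigma=\sum_{j\in S}\|g_j-\bar g_S\|$. Compare the sums of distances to $p$ and to $\bar g_S$. The triangle inequality gives
$$(M-2f)\|p-\bar g_S\|\le2\Sigma .$$

If $p$ is an input, tying changes nothing and we are done. Otherwise, tying changes each weight by a factor between $1/2$ and $2$ before normalization, so each new weight is at most $4\omega_j$. The harmonic mean is at most the arithmetic mean, and $|S|>M/2$. Therefore
$$\|\Phi-p\|\le4\sum_j\omega_jr_j=\frac{4M}{\sum_j1/r_j}\le\frac8{|S|}\sum_{j\in S}r_j\le8\|p-\bar g_S\|+\frac{8\Sigma}{|S|}.$$
Combining the two displays proves (a).

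**Part (b).** Consider an ideal experiment in which the attacker receives its weight under the tied rule, and the benign clients share the remaining weight equally. Lemma 5 applies with $\tilde\pi=0$ and $m\le Cd$. So $I_T\le CT\log d$, and (8) gives the claimed bound in the ideal experiment.

Run the real and ideal experiments with the same data, seed, and noise. In round $k$ of the ideal experiment, apply Lemma 6 to the weights of the untied geometric median, obtaining $\rho_k$ and $\zeta_k$. If both are below a small constant $c_0$, the untied benign weights are within a factor $2$ of each other. Since there is one attacker, $\omega_{\rm med}$ lies between the smallest and the largest of them. All benign weights are then tied. The two experiments therefore agree unless some $\rho_k$ or $\zeta_k$ reaches $c_0$.

The probability that some $\zeta_k$ reaches $c_0$ is at most $CT/d$. Let $k^*$ maximize $\rho_k$. The direction $\hat z$ of round $k^*$ carries information at most $I_T+\log T$ about $Z$ given $J$. Lemma 4 and Markov's inequality give
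$$\Pr\big[\max_k\rho_k\ge c_0\big]\le\frac{C(1+I_T+\log T)}d\le\frac{CT\log d}d .$$

We may assume that the estimates lie in $[-b,b]^d$, since truncation only reduces the error. The loss is then at most $4b^2$. The errors in the two experiments thus differ by at most $CT\log d/d$, which proves (b). ∎
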